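# Repeated Selective Inference for Bounded Scores: The Optimal Width Is $n^{-1/2}+\sqrt{k}/n$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective inference usually allows one round of selection followed by one round of inference. In a longitudinal trial, each reported interval can influence which moderators are examined next, and how the same participants are treated afterwards. We determine, up to logarithmic factors, the cost of repeating this cycle. We assume that the $n$ participants are i.i.d., that the targets are population means of bounded scores, and that the analyst sees the data only through our procedure. The analyst may screen $N$ adaptively chosen candidates and obtain intervals for up to $k$ of them. The intervals have simultaneous finite-sample coverage $1-\alpha$ and half-width $n^{-1/2}+\sqrt{k}/n$ times a polynomial in $\log(nN/\alpha)$. Thus $n$ rounds of selection cost only logarithmic factors. This improves the rate $k^{1/4}/\sqrt n$ from adaptive data analysis and, for $k\le n^2$, matches the fingerprinting lower bound up to logarithms. The method combines randomized selection with weights that are learned along a chain of folds. For micro-randomized trials with bounded weighted features and outcomes, it gives intervals for selected moderated effects under the protocol that was actually run, however that protocol was chosen from earlier reports.

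## 1 Introduction

Micro-randomized trials (MRTs) are run to learn in which circumstances a digital intervention works. Bakshi, Dempsey and Panigrahi (2024) analyze one such trial, VALENTINE, by selecting effect moderators with a randomized lasso and then adjusting for the selection. They find that activity prompts lose their value late in cardiac rehabilitation, and they suggest tailoring the notifications accordingly. An investigator who obtained such a finding during a trial would want to act on it. She would construct new moderators, change the treatment probabilities, and analyze the same participants again.

This repetition causes two difficulties. First, each reported interval becomes an input to later selection, so the information that was reserved for inference is gradually spent. Second, a causal excursion effect is defined relative to the treatment protocol. Once the protocol responds to the reports, it too is selected.

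Conditional methods address a single selection event (Lee et al., 2016; Tian and Taylor, 2018; Bakshi et al., 2024; Perry, Panigrahi and Witten, 2026), or several randomized queries followed by inference (Markovic and Taylor, 2016; Bi et al., 2017). We consider targets $\theta_1,\dots,\theta_k$, each chosen after the earlier estimates have been seen, and ask for

$$
\mathbb P\left[\,|\widehat\theta_r-\theta_r|\le h\ \text{ for all } r\le k\,\right]\ge 1-\alpha. \tag{1}
$$

This guarantee also controls the false coverage rate (FCR) of Benjamini and Yekutieli (2005). Our question is how small $h$ can be.

For means of bounded scores, this is the basic question of adaptive data analysis (Dwork et al., 2015a; Hardt and Ullman, 2014). Using a fresh part of the sample for each target gives $h\approx\sqrt{k/n}$. Adding Gaussian noise to the sample means gives $h\approx k^{1/4}/\sqrt n$ (Bassily et al., 2016). Later refinements have the same polynomial rate (Feldman and Steinke, 2018; Jung et al., 2020; Blanc, 2023), and we know of no better one for general sample spaces. The lower bound that follows from Steinke and Ullman (2015) is only $n^{-1/2}+\sqrt k/n$.

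There has been evidence in favor of the larger rate. Nissim et al. (2018) prove that it is optimal among procedures with *post hoc generalization*, that is, procedures whose output cannot be used to find a score that overfits the sample. Lyu and Talwar (2025) prove related lower bounds for procedures whose answers are close to both the sample and the population means.

We show that the smaller rate is attainable. Table 1 gives the comparison. In terms of sample size, accuracy $h$ requires about $\sqrt k/h+1/h^2$ participants, in place of $\sqrt k/h^2$.

| | Half-width | At $k=n$ |
|---|:-:|:-:|
| Data splitting | $\sqrt{k/n}$ | $1$ |
| Gaussian randomization (Bassily et al., 2016) | $k^{1/4}/\sqrt n$ | $n^{-1/4}$ |
| Proposed method (Theorem 1) | $n^{-1/2}+\sqrt k/n$ | $n^{-1/2}$ |
| Lower bound for all methods (Theorem 2) | $n^{-1/2}+\sqrt k/n$ | $n^{-1/2}$ |

*Table 1: Rates for $k\le n^2$ adaptively chosen bounded scores, omitting logarithmic factors.*

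Our method avoids these barriers because it lets the analyst overfit and then removes the bias. The main observation is that, after randomized selection, a single set of participant weights corrects the selection bias of all the selected scores at once. These weights are unknown, but they are close to one, so they can be learned from a limited number of disagreements with a second fold. The comparisons bias the second fold, though by a smaller amount. That fold is corrected using a third, and a logarithmic number of folds suffices.

Several ingredients come from earlier work. Comparing a working sample with a holdout through noisy thresholds is the idea of Thresholdout (Dwork et al., 2015b). Limiting disclosure through a mistake bound is the idea of private multiplicative weights (Hardt and Rothblum, 2010). Our accounting for threshold tests is a form of target charging (Cohen and Lyu, 2023). The contributions here are the correcting weights for a whole adaptive analysis and the chain of folds that learns them.

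For adaptive trials, Zhang, Janson and Murphy (2022) treat pooled algorithms whose policies depend smoothly on converging estimators. Chen and Andrews (2023) give conditional inference when each batch contains new units. Our result allows the same participants to be followed throughout, with no smoothness, convergence or Markov assumption. In exchange, all pooling of information across participants must pass through our procedure.

## 2 Preliminaries

**Notation and framework.** Write $[n]=\{1,\dots,n\}$. Participant $i\in[n]$ has history $H_{i,t}$ before decision time $t\in[T]$, receives a treatment $A_{i,t}\in\{0,1\}$, and has an outcome $Y_{i,t}$. A protocol $\mathbf p=(p_1,\dots,p_T)$ is a sequence of rules $p_t(1\mid H_{i,t})\in(0,1)$.

Let $Z_i$ collect all the potential covariates and potential outcomes of participant $i$, together with independent uniform variables $U_{i,1},\dots,U_{i,T}$ that are independent of them. Treatment is assigned by
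$$A_{i,t}=\mathbb 1\{U_{i,t}\le p_t(1\mid H_{i,t})\}.$$
We assume consistency and no interference. For any given rules, the observed data of participant $i$ through time $t$ are then a function $O_t(Z_i;p_1,\dots,p_t)$ of $Z_i$.

**Assumption 1.** The variables $Z_1,\dots,Z_n$ are i.i.d. from an unknown distribution $\mathbb F$ on a space $\mathcal Z$.

No restriction is placed on dependence over time. The symbol $\mathbb E_{\mathbf p}$ denotes expectation for a new participant treated according to $\mathbf p$. When $\mathbf p$ or the integrand was chosen from the data, it is held at its realized value in this expectation.

### 2.1 Excursion effect estimation

For a summary $M_t$ of the history, the causal excursion effect of Boruvka et al. (2018) is
$$
\beta_{\mathbf p}(t;M_t)=\mathbb E_{\mathbf p}\big[\,\mathbb E_{\mathbf p}[Y_t\mid H_t,A_t=1]-\mathbb E_{\mathbf p}[Y_t\mid H_t,A_t=0]\ \big|\ M_t\big].
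$$

Take features $f_t(M_t)\in\mathbb R^p$, reference probabilities $\widetilde p_t(\cdot\mid M_t)$ and a working outcome model $\widehat\mu_t(H_t)$. With $W_t=\widetilde p_t(A_t\mid M_t)/p_t(A_t\mid H_t)$, weighted and centered least squares uses
$$
\widetilde X_t=\sqrt{W_t}\,\{A_t-\widetilde p_t(1\mid M_t)\}f_t(M_t),\qquad \widetilde Y_t=\sqrt{W_t}\,\{Y_t-\widehat\mu_t(H_t)\}.
$$

At time $t$, the target for a selected set $E\subseteq[p]$ is
$$
\beta^E=G_{E,E}^{-1}c_E,\qquad G=\frac1t\sum_{u\le t}\mathbb E_{\mathbf p}[\widetilde X_u\widetilde X_u^\top],\qquad c=\frac1t\sum_{u\le t}\mathbb E_{\mathbf p}[\widetilde X_u\widetilde Y_u]. \tag{2}
$$
For any $\widehat\mu$, this is the projection of the excursion effect on the selected features, with weights $\widetilde p_u(1\mid M_u)\widetilde p_u(0\mid M_u)$. Its components $\beta^{E\cdot j}$ are the targets of Bakshi et al. (2024), now evaluated under the realized protocol.

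## 3 A method for repeated selection

### 3.1 A general framework

The analysis proceeds in rounds. In round $r$, the analyst submits a score $g_r:\mathcal Z\to\mathbb R$ and a threshold $\lambda_r\ge0$. The target is
$$\theta_r=\int g_r\,d\mathbb F .$$
The procedure either declines the candidate, or *selects* it and reports an estimate $\widehat\theta_r$. It aims to select when $|\theta_r|\ge\lambda_r$, so $\lambda_r=0$ simply requests an estimate. The analysis ends after at most $N$ rounds or $k$ selections, whichever comes first.

**Assumption 2.** Every choice of the analyst is a measurable function of the earlier outputs of the procedure and of a random seed, which is independent of the data and of the procedure's randomization. This function is arbitrary and may depend on $\mathbb F$.

**Assumption 3.** Every score takes values in $[-1,1]$.

**Remark 1 (feedback to the protocol).** Suppose that the analyst also chooses each rule $p_t$ from the outputs available before time $t$. A bounded function $\varphi$ of a participant's data through time $t$ defines the score
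$$g(z)=\varphi\{O_t(z;p_1,\dots,p_t)\}.$$
This score satisfies Assumption 2, and its target is $\mathbb E_{\mathbf p}[\varphi]$ under the realized protocol. Our procedure uses a score only through the values $g(Z_i)$, which are observed. The framework therefore includes adaptive MRTs. A rule may depend on the participant's own history in any way.

### 3.2 Selection with a chain of reweighted folds

Fix $n\ge3$, $1\le k\le N$ and $\alpha\in(0,1)$. Set
$$
\Lambda=\Big\lceil4\log\frac{10nN}{\alpha}\Big\rceil,\qquad
\delta=1000\left\{\Lambda\sqrt{\frac{\log n}{n}}+\Lambda^{3/2}\,\frac{\sqrt k\,\log n}{n}\right\},\qquad h=6\,\delta\log n. \tag{3}
$$
If $h>1$, select a candidate exactly when $\lambda_r\le1$ and report zero. Theorem 1 below is then immediate, so we describe the method for $h\le1$.

Let
$$L=\lceil\log_2(1/\delta)\rceil,\qquad m=\lfloor n/L\rfloor,\qquad K_\ell=\lceil L4^{-\ell}\delta^{-2}\rceil\quad(1\le \ell<L).$$
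Fix disjoint folds $I_1,\dots,I_L$ of $m$ participants each. We call the pair of folds $(\ell,\ell+1)$ *link* $\ell$. Each participant carries a weight $w_i\in[0,2]$, which starts at one and is retained between rounds. For the current score $g_r$ and the current weights, put
$$S_\ell=\frac1m\sum_{i\in I_\ell}w_i\,g_r(Z_i).$$

A *check with argument $x$* tosses up to $2\Lambda$ independent coins, each with success probability
$$\pi(x)=\tfrac12\min\left\{1,\ \exp\big(\Lambda(x-5\delta)/\delta\big)\right\}.$$
At the first success, the check stops and *fires*. It rarely fires when $x\le4\delta$ and almost always fires when $x\ge5\delta$.

Round $r$ has three stages.

1. **Balance.** Sweep through the pairs $(\ell,s)\in[L-1]\times\{-1,1\}$ in a fixed order, running a check with argument $s(S_\ell-S_{\ell+1})$. If one fires, update
$$
w_i\leftarrow w_i-s\,\delta\, g_r(Z_i)\quad(i\in I_\ell),\qquad w_i\leftarrow w_i+\tfrac14 s\,\delta\, g_r(Z_i)\quad(i\in I_{\ell+1}), \tag{4}
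$$
and clip the weights to $[0,2]$. If link $\ell$ has now fired $K_\ell$ times over the whole analysis, abort. Otherwise restart the sweep. The stage ends when a sweep is completed with no firing.

2. **Select.** Run a check with argument $|S_1|-\lambda_r+5\delta$, and select the candidate if it fires.

3. **Report.** If the candidate is selected, draw a fresh $\omega_r\sim\mathcal N(0,\delta^2/(2\Lambda))$. Report $\widehat\theta_r=S_1+\omega_r$ and the interval $\widehat\theta_r\pm h$.

Apart from evaluating the scores, the whole analysis takes $O\{(N+n)(n+L\Lambda)\}$ operations.

## 4 Selective inference over many rounds

Proofs of the results in this section are given in Supplements A to D.

### 4.1 Main steps toward valid inference

We condition on the analyst's seed throughout. The *record* $\Xi$ is the list of all coin tosses and all reported estimates. It determines the submitted scores. If the analysis ends early, we set the remaining scores to zero. The argument has three steps.

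1. In **Step 1**, we show that if the record depends only weakly on each member of a fold, then weights close to one remove the selection bias in that fold.
2. In **Step 2**, we show that this dependence halves from each fold to the next, because the budgets $K_\ell$ decrease geometrically.
3. In **Step 3**, we show that each update moves the working weights toward those of Step 1, so that the budgets are never exhausted.

The argument is not circular. Step 2 holds unconditionally, because the procedure enforces its budgets by aborting.

#### 4.1.1 Step 1: Weights that remove selection bias

The first result applies to any randomized analysis.

**Proposition 1.** Under Assumption 1, let $\Xi$ have a positive, bounded conditional density $Q(\xi\mid z)$ given $(Z_1,\dots,Z_n)=z$. Let $I\subseteq[n]$ have size $m$, let $0<\rho\le1\le\Lambda$, and put $\nu=4\Lambda/\rho$. Suppose that
$$
\int Q(\xi\mid z)^{1+\nu}\,Q(\xi\mid z')^{-\nu}\,d\xi\le e^{\Lambda} \tag{5}
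$$
whenever $z$ and $z'$ differ only in one coordinate belonging to $I$. Let $g_1,\dots,g_N:\mathcal Z\to[-1,1]$ be determined by $\Xi$. Then there are random weights $(v_i)_{i\in I}$ such that, with probability at least $1-(4m+2N)e^{-\Lambda}$,
$$
\max_{i\in I}|v_i-1|\le\rho,\qquad \max_{r\le N}\left|\frac1m\sum_{i\in I}v_i\,g_r(Z_i)-\int g_r\,d\mathbb F\right|\le4\sqrt{\frac\Lambda m}.
$$

Condition (5) is a Rényi differential privacy condition (Mironov, 2017). The usual conclusion from such a condition is that unweighted means have bias of order $\rho$. In Proposition 1, $\rho$ bounds the size of the correction and does not appear in the remaining error.

The weights are reciprocals of conditional density ratios given the record. They depend on $\mathbb F$ and on later rounds, and they are used only in the proof. Jung et al. (2020) also study the data conditionally on the record, and reciprocal weights of a similar kind appear for Gibbs point processes in Stoyan and Grabarnik (1991).

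#### 4.1.2 Step 2: Dependence of the record on each fold

**Proposition 2.** Under Assumptions 2 and 3, the record of the procedure in Section 3.2 has a positive, bounded conditional density. For each $\ell\in[L]$, it satisfies (5) with $I=I_\ell$ and $\rho=2^{-\ell}$.

To see the orders of magnitude, ignore logarithms. One participant changes the log-probability of a firing by about $1/(m\delta)$. Only firings are charged, and their effects add in squares. Fold $\ell\ge2$ takes part in about $4^{-\ell}\delta^{-2}$ firings, so its total dependence is $2^{-\ell}/(m\delta^2)$. This is below $2^{-\ell}$ when $\delta\gtrsim m^{-1/2}$. Fold 1 also takes part in $k$ selections, which requires $\delta\gtrsim\sqrt k/m$. These two requirements give the two terms in (3).

#### 4.1.3 Step 3: Learning the weights

Call a run *regular* if no check with argument at most $4\delta$ fires, every check with argument at least $5\delta$ fires, and $|\omega_r|\le\delta$ for every report.

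**Proposition 3.** Under Assumption 3, consider a regular run. Suppose that there are numbers $v_i$ such that, for all $\ell\in[L]$ and all rounds $r$,
$$
\max_{i\in I_\ell}|v_i-1|\le2^{-\ell},\qquad \left|\frac1m\sum_{i\in I_\ell}v_i\,g_r(Z_i)-\theta_r\right|\le\delta. \tag{6}
$$
Then the procedure does not abort, and $|S_1-\theta_r|\le(6L-4)\delta$ at the end of every balancing stage.

### 4.2 Uniform finite-sample inference

**Theorem 1.** Let $n\ge3$, $1\le k\le N$ and $\alpha\in(0,1)$, and suppose that Assumptions 1–3 hold. With $\Lambda$ as in (3), let
$$
h=6000\left\{\frac{\Lambda(\log n)^{3/2}}{\sqrt n}+\frac{\Lambda^{3/2}(\log n)^2\sqrt k}{n}\right\}.
$$
With probability at least $1-\alpha$, the procedure does not abort and the following hold in every round.

(a) If the candidate is selected, then $|\widehat\theta_r-\theta_r|\le h$ and $|\theta_r|\ge\lambda_r-h$.

(b) If it is declined, then $\lambda_r>0$ and $|\theta_r|\le\lambda_r+h$.

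Taking $N=k$ and $\lambda_r=0$ gives (1). More generally, both selection and estimation have root-$n$ accuracy, up to logarithms, for as many as $n$ selections. Declined candidates enter only through $\log N$.

**Remark 2 (FCR and conditional coverage).** The false coverage proportion is zero on the event in Theorem 1, so the FCR is at most $\alpha$. Now run the procedure at level $\alpha\eta$, where $0<\eta<1$. Simultaneous coverage is then at least $1-\alpha$ conditionally on any selection event of probability at least $\eta$. By Markov's inequality, it is also at least $1-\alpha$ conditionally on the entire record, outside a set of records of probability at most $\eta$.

On a finite sample space, the dependence on the number of estimates can be made logarithmic as well.

**Corollary 1.** Let $n\ge3$ and suppose that Assumptions 1–3 hold, that $2\le|\mathcal Z|<\infty$, and that each score is supplied as a function on $\mathcal Z$. There is a procedure that estimates all $N$ targets and, with probability at least $1-\alpha$, has all errors at most
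$$C\,\Lambda^{3/2}(\log n)^2\,\frac{(\log|\mathcal Z|)^{1/4}}{\sqrt n},$$
where $C$ is an absolute constant.

The corresponding rate of Bassily et al. (2016) is $(\log|\mathcal Z|)^{1/6}n^{-1/3}$, up to logarithms.

### 4.3 Optimality

The following bound is essentially due to Steinke and Ullman (2015), combined with a standard dilution of the population. We include a short proof, so that the upper and lower bounds refer to the same model.

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. For all $n,k\ge1$, there is a finite set $\mathcal Z$ such that, if a procedure estimates $k$ targets and satisfies
$$\frac1k\sum_{r\le k}\mathbb P\big[|\widehat\theta_r-\theta_r|>h\big]\le\frac1{10}$$
for every distribution and analyst obeying Assumptions 1–3, then
$$h\ge c_0\min\{1,\ n^{-1/2}+\sqrt k/n\}.$$
This holds even if the procedure has unlimited computing power and sees each score on all of $\mathcal Z$.

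Thus, at any fixed level $\alpha\le0.1$, Theorems 1 and 2 determine the optimal half-width up to logarithms, both for simultaneous coverage and for FCR control.

**Remark 3 (tails).** Light tails can replace Assumption 3. If $\mathbb F(|g_r|>u)\le2e^{-u}$ for all $u$, clipping at $\pm\log n$ changes the target by at most $2/n$. After rescaling, Theorem 1 gives half-width $h\log n+2/n$. A bound on the variance alone is not enough. Supplement D shows that the half-width must then be at least of order $\min\{1,k^{1/4}/\sqrt n\}$.

## 5 Application to time-varying moderated effects

Consider an MRT with $R$ analyses, each selecting at most $q\le p$ features. Between analyses, the analyst may use the earlier reports to change the features, the outcome model and the future treatment rules. Assume that, after rescaling, $|\widetilde Y_u|\le1$ and $\|\widetilde X_u\|_\infty\le1$ for all possible histories.

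An analysis at time $t$ starts from $E=\emptyset$ and $b=0$, with a penalty level $\lambda\ge0$. For each $j\notin E$ in turn, it submits the score
$$
\frac{1}{t\,(1+\|b\|_1)}\sum_{u\le t}\widetilde X_{u,j}\big(\widetilde Y_u-\widetilde X_u^\top b\big)\qquad\text{with threshold}\qquad \frac{\lambda}{1+\|b\|_1}.
$$
This examines the inequality $|(c-Gb)_j|\le\lambda$, which is the Karush–Kuhn–Tucker condition of the population lasso for an inactive feature.

The first selected $j$ is added to $E$, and the new entries of $c_E$ and $G_{E,E}$ are requested with threshold zero. The analyst then recomputes $b$, supported on $E$, from these reports by any rule and begins another pass. The analysis ends when a pass selects nothing or $|E|=q$.

Let $\widehat G$ and $\widehat c$ be the reported estimates of $G_{E,E}$ and $c_E$, with $\widehat G$ symmetric. Put $\widehat b=\widehat G^{-1}\widehat c$, let $d_j$ be the $\ell_1$-norm of row $j$ of $\widehat G^{-1}$, and let $d=\sum_{j\in E}d_j$. Define
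$$
\widehat C^{E\cdot j}=\widehat b_j\pm\frac{h\,d_j\,(1+\|\widehat b\|_1)}{1-hd}. \tag{7}
$$
If $\widehat G$ is singular or $hd\ge1$, take $\widehat C^{E\cdot j}=\mathbb R$.

**Corollary 2.** Suppose that Assumptions 1 and 2 and the above bounds hold. Run the procedure with $k=3Rq^2$ and $N=3Rpq$. With probability at least $1-\alpha$, the following hold at all $R$ analyses.

(a) If $G_{E,E}$ is nonsingular, then $\beta^{E\cdot j}\in\widehat C^{E\cdot j}$ for all $j\in E$, where the target (2) is evaluated under the realized protocol.

(b) If the smallest eigenvalue $\gamma$ of $G_{E,E}$ is at least $4q^{3/2}h$, then each interval has half-width at most $6\sqrt q\,(1+\|\beta^E\|_1)\,h/\gamma$.

(c) If the last pass selected nothing, then $|(c-Gb)_j|\le\lambda+h(1+\|b\|_1)$ for all $j\notin E$.

For models of bounded size with $\gamma$ bounded away from zero, the analyst can therefore reselect moderators and revise the protocol on the order of $n$ times. The intervals retain width $n^{-1/2}$ times a polynomial in $\log(np/\alpha)$. The trial length $T$ does not enter the bound.

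## 6 Discussion

Randomization is usually viewed as dividing a fixed amount of information between selection and inference. Over many rounds, this view is too pessimistic. The bias caused by randomized selection is a small reweighting of the participants, and it can be corrected while exposing the next fold to less selection than the one being corrected. For bounded scores, repeated selection consequently has no polynomial cost until $k$ exceeds $n$.

Our results concern rates. The constants in (3) are large, so the procedure as tuned here is not suitable for a trial of the size of VALENTINE, and we make no empirical claims. The intervals are conservative, whereas the pivot of Bakshi et al. (2024) is designed to be asymptotically exact for one selection. The theory also does not cover an analyst who inspects the raw data. Finding the exact logarithmic factors, and a calibration suitable for moderate samples, remain open problems.

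---

# Supplementary Material

## A Proof of Proposition 1

Relabel the participants so that $I=[m]$. For $0\le i\le m$, let $Q_i(\xi\mid z_1,\dots,z_i)$ be the integral of $Q(\xi\mid z)$ over $z_{i+1},\dots,z_n$ with respect to $\mathbb F$. This is the density of $\Xi$ given the first $i$ participants. Define
$$
v_i=\frac{Q_{i-1}(\Xi\mid Z_1,\dots,Z_{i-1})}{Q_i(\Xi\mid Z_1,\dots,Z_i)}.
$$

**The weights are close to one.** Fix $z_1,\dots,z_i$. The pair $(Q_i,Q_{i-1})$ is an average of pairs $(Q(\cdot\mid z),Q(\cdot\mid z'))$, where $z$ and $z'$ share all their later coordinates and $z'_i$ is a fresh draw from $\mathbb F$. The map $(a,b)\mapsto a^{1+\nu}b^{-\nu}$ is jointly convex on $(0,\infty)^2$. Jensen's inequality and (5) therefore give
$$
\int Q_i^{1+\nu}Q_{i-1}^{-\nu}\,d\xi\le e^\Lambda,\qquad \int Q_{i-1}^{1+\nu}Q_i^{-\nu}\,d\xi\le e^\Lambda .
$$

By Markov's inequality, the set $\{Q_i>e^{\rho/2}Q_{i-1}\}$ has $Q_i$-mass at most $e^{\Lambda-\nu\rho/2}=e^{-\Lambda}$. Its $Q_{i-1}$-mass is no larger. The same argument applies with the two densities interchanged. Hence the set
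$$\mathcal B_i(z_1,\dots,z_i)=\{\xi:\ |\log(Q_{i-1}/Q_i)|>\rho/2\}$$
has mass at most $2e^{-\Lambda}$ under each of $Q_i$ and $Q_{i-1}$.

It follows that, with probability at least $1-2me^{-\Lambda}$, we have $\Xi\notin\mathcal B_i(Z_1,\dots,Z_i)$ for all $i\le m$. On this event, $|v_i-1|\le e^{\rho/2}-1\le\rho$.

**The weights remove the bias.** Put
$$\widetilde v_i=v_i\,\mathbb 1\{\Xi\notin\mathcal B_i(Z_1,\dots,Z_i)\}\in[0,2],\qquad \mathcal G_i=\sigma(\Xi,Z_1,\dots,Z_i).$$
Every $g_r$ is determined by $\mathcal G_0$. By Bayes' rule, the law of $Z_i$ given $\mathcal G_{i-1}$ has density
$$z\mapsto Q_i(\Xi\mid Z_1,\dots,Z_{i-1},z)\big/Q_{i-1}(\Xi\mid Z_1,\dots,Z_{i-1})$$
with respect to $\mathbb F$. The weight cancels this density, so
$$
\mathbb E[\widetilde v_i\,g_r(Z_i)\mid\mathcal G_{i-1}]=\int g_r(z)\,\mathbb 1\{\Xi\notin\mathcal B_i(Z_1,\dots,Z_{i-1},z)\}\,d\mathbb F(z).
$$

For every $r$, the right side differs from $\int g_r\,d\mathbb F$ by at most
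$$e_i=\int\mathbb 1\{\Xi\in\mathcal B_i(Z_1,\dots,Z_{i-1},z)\}\,d\mathbb F(z).$$
Given $Z_1,\dots,Z_{i-1}$, the record has density $Q_{i-1}$. Fubini's theorem gives $\mathbb E[e_i]\le2e^{-\Lambda}$. Thus $\sum_{i\le m}e_i\le1$ except with probability at most $2me^{-\Lambda}$.

The variables $\widetilde v_i\,g_r(Z_i)$ are adapted to $(\mathcal G_i)$ and lie in $[-2,2]$. By the Azuma–Hoeffding inequality, their average is within $\sqrt{8\Lambda/m}$ of the average of their conditional means, except with probability at most $2e^{-\Lambda}$.

Take a union bound over $r$ and the two earlier events. With the stated probability, $\widetilde v_i=v_i$ for all $i$, and every error is at most $\sqrt{8\Lambda/m}+1/m\le4\sqrt{\Lambda/m}$. ∎

## B Proof of Proposition 2

When $h\le1$, definition (3) gives $1000/\sqrt n\le\delta\le1/6$. Therefore
$$
2\le L\le\log n\le\Lambda,\qquad \frac1\delta\le2^L<\frac2\delta,\qquad m\ge\frac{n}{2\log n},
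$$
and consequently
$$
m\delta^2\ge5\cdot10^5\Lambda^2,\qquad m\delta\ge500\,\Lambda^{3/2}\sqrt k. \tag{B.1}
$$
For $\ell<L$ we have $2^\ell<1/\delta$, so that
$$
K_\ell\le2L4^{-\ell}\delta^{-2},\qquad \sum_{\ell<L}K_\ell\le n. \tag{B.2}
$$

The next lemma shows that a coin needs to be charged only when it succeeds.

**Lemma B.1.** Let $a,a'\in(0,1/2]$ satisfy $|\log(a/a')|\le\varepsilon$. If $\nu\ge1$ and $\nu\varepsilon\le1/8$, then
$$
e^{-64\nu^2\varepsilon^2}\,a\left(\frac a{a'}\right)^{\nu}+(1-a)\left(\frac{1-a}{1-a'}\right)^{\nu}\le1 .
$$

*Proof.* Write $a'=a(1+x)$ and $1-a'=(1-a)(1-y)$. Then $y=ax/(1-a)$ and $|y|\le|x|\le2\varepsilon\le1/(4\nu)$.

For $|u|\le1/(4\nu)$, convexity and Taylor's theorem give
$$1-\nu u\le(1+u)^{-\nu}\le1-\nu u+3\nu^2u^2.$$
The upper bound uses $\nu(\nu+1)/2\le\nu^2$ and $\{1-1/(4\nu)\}^{-\nu-2}\le(4/3)^3<3$.

Apply this with $u=x$ and $u=-y$. The linear terms cancel, and $(1-a)y^2\le ax^2$. Hence
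$$
a(1+x)^{-\nu}+(1-a)(1-y)^{-\nu}\le1+6a\nu^2x^2\le1+24a\nu^2\varepsilon^2 .
$$

Finally, $(1+x)^{-\nu}\ge3/4$, and $1-e^{-u}\ge u/2$ on $[0,1]$. Multiplying the first term by $e^{-64\nu^2\varepsilon^2}$ therefore lowers the left side by at least $\frac34a\cdot32\nu^2\varepsilon^2=24a\nu^2\varepsilon^2$. ∎

*Proof of Proposition 2.* The preceding record determines which operation comes next, including stopping and aborting. Thus the set of possible records does not depend on the data, and their lengths are bounded. Equip this set with counting measure for the tosses and Lebesgue measure for the reports. Then $Q(\xi\mid z)$ is a product of Bernoulli probabilities and at most $k$ Gaussian densities, so it is positive and bounded.

Let $z$ and $z'$ differ only in a coordinate $i\in I_\ell$, and fix a partial record. The record determines all the scores, links and signs used so far. By (4), each participant's weight is then a function of that participant's own data. Hence $S_{\ell'}$ is the same under $z$ and $z'$ for $\ell'\ne\ell$, while $S_\ell$ changes by at most $4/m$.

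The function $\log\pi$ is $(\Lambda/\delta)$-Lipschitz. For a coin whose argument involves $S_\ell$, the logarithm of the success probability therefore changes by at most
$$\varepsilon=\frac{4\Lambda}{m\delta}.$$
The other coins are unaffected. For $\rho=2^{-\ell}$ we have $\nu=2^{\ell+2}\Lambda$, and (B.1) gives
$$
\nu\varepsilon=\frac{2^{\ell+4}\Lambda^2}{m\delta}\le\frac{32\Lambda^2}{m\delta^2}\le\frac18 .
$$

A Gaussian report is affected only if $\ell=1$. In that case the conditional $\nu$th moment of its likelihood ratio is at most
$$
\exp\left\{\frac{\nu(\nu+1)(4/m)^2}{\delta^2/\Lambda}\right\}\le\exp(\nu^2\varepsilon^2).
$$

Charge $64\nu^2\varepsilon^2$ for each successful coin whose argument involves $S_\ell$. If $\ell=1$, also charge $\nu^2\varepsilon^2$ for each report. By Lemma B.1 and the last display, the process
$$
\left(\frac{\text{likelihood of the partial record under } z}{\text{likelihood of the partial record under } z'}\right)^{\nu}\exp(-\text{charges so far})
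$$
is a supermartingale under $Q(\cdot\mid z)$, starting from one. To prove (5), it remains to show that the total charge never exceeds $\Lambda$.

By the abort rule and (B.2), the links adjacent to fold $\ell$ fire at most $10L4^{-\ell}\delta^{-2}$ times in total. By (B.1), their charge is at most
$$
64\cdot\frac{256\cdot4^\ell\Lambda^4}{(m\delta)^2}\cdot\frac{10L}{4^\ell\delta^2}=\frac{163840\,L\Lambda^4}{(m\delta^2)^2}\le\frac\Lambda2 .
$$
When $\ell=1$, the selections and reports add at most
$$
65\,k\,\nu^2\varepsilon^2=\frac{66560\,k\Lambda^4}{(m\delta)^2}\le\frac{66560}{250000}\,\Lambda\le\frac\Lambda2 .
$$
This proves (5). ∎

## C Proofs of the coverage results

### C.1 Proof of Proposition 3

Write $\langle a,b\rangle_\ell=m^{-1}\sum_{i\in I_\ell}a_ib_i$, with norm $\|\cdot\|_\ell$, and identify $g_r$ with the vector of its values on the participants. As in the relaxation method for linear inequalities (Agmon, 1954), we follow a squared distance to a feasible point:
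$$
\Phi=\sum_{\ell=1}^L4^\ell\,\|w-v\|_\ell^2 .
$$
Initially $w=1$, so (6) gives $\Phi\le L$.

Suppose that the check for $(\ell,s)$ fires in round $r$. Regularity gives $s(S_\ell-S_{\ell+1})>4\delta$. By (6), $|\langle v,g_r\rangle_\ell-\langle v,g_r\rangle_{\ell+1}|\le2\delta$. Thus
$$
D:=s\big\{\langle w-v,g_r\rangle_\ell-\langle w-v,g_r\rangle_{\ell+1}\big\}\ge2\delta .
$$

Clipping cannot increase $\Phi$, because every $v_i$ lies in $[0,2]$. Expanding the squares shows that the update (4) changes $\Phi$ by at most
$$
4^\ell\left\{-2\delta D+\delta^2\|g_r\|_\ell^2+\tfrac14\delta^2\|g_r\|_{\ell+1}^2\right\}\le-2\cdot4^\ell\delta^2 .
$$
So $\Phi$ never increases. If link $\ell$ fired $K_\ell$ times, then $\Phi$ would decrease by at least $2L$, which is impossible. The procedure therefore does not abort.

Since $\Phi\le L$ at all times, we have $\|w-v\|_L\le\sqrt L\,2^{-L}\le\sqrt L\,\delta$. The Cauchy–Schwarz inequality and (6) give
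$$|S_L-\theta_r|\le(\sqrt L+1)\delta.$$
At the end of a balancing stage, a whole sweep has passed with no firing. By regularity, $|S_\ell-S_{\ell+1}|<5\delta$ for all $\ell<L$. Hence
$$|S_1-\theta_r|\le\{5(L-1)+\sqrt L+1\}\delta\le(6L-4)\delta. \qquad ∎$$

### C.2 Proof of Theorem 1

We may assume that $h\le1$. Each sweep ends either with a firing or with the end of a balancing stage. By (B.2), there are at most $N+n$ sweeps, and hence at most $2L(N+n)+N\le5n^2N$ checks.

Given the data and the past, a check with argument at most $4\delta$ fires with probability at most $\Lambda e^{-\Lambda}$. A check with argument at least $5\delta$ fails to fire with probability $4^{-\Lambda}\le\Lambda e^{-\Lambda}$. Also, $\mathbb P[|\omega_r|>\delta]\le2e^{-\Lambda}$. The run is therefore regular except with probability at most $7n^2N\Lambda e^{-\Lambda}$.

Apply Propositions 1 and 2 to each fold. By (B.1), $4\sqrt{\Lambda/m}\le\delta$. Thus weights satisfying (6) exist, except with probability at most
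$$L(4m+2N)e^{-\Lambda}\le6nNe^{-\Lambda}.$$
The two exceptional probabilities sum to at most
$$13n^2N\Lambda e^{-\Lambda}\le13n^2Ne^{-\Lambda/2}\le\alpha .$$

Outside these events, Proposition 3 shows that there is no abort, and that $|S_1-\theta_r|\le h-4\delta$ at every selection stage.

If the candidate is selected, regularity gives $|S_1|>\lambda_r-\delta$ and $|\widehat\theta_r-S_1|\le\delta$. This proves (a). If it is declined, regularity gives $|S_1|<\lambda_r$. This proves (b). The probability bound holds for each value of the analyst's seed, and so also unconditionally. ∎

### C.3 Proof of Corollary 1

Let $k=\lceil n\sqrt{\log|\mathcal Z|}\,\rceil$. If $N\le k$, apply Theorem 1 with $N$ selections and zero thresholds. Otherwise, we combine Theorem 1 with the update of Hardt and Rothblum (2010).

Maintain a distribution $\mathbb D$ on $\mathcal Z$, initially uniform. Given a score $g$ with target $\theta$, put $a=\int g\,d\mathbb D$ and submit $(g-a)/2$ with threshold $3h$. Work on the event of Theorem 1.

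If the candidate is declined, answer $a$. The error is at most $8h$.

If it is selected with report $\widehat\theta$, answer $a+2\widehat\theta$. The error is at most $2h$. In this case $|\theta-a|/2\ge2h$, so $s=\operatorname{sign}(\widehat\theta)$ satisfies $s(\theta-a)\ge4h$. Replace $\mathbb D$ by the distribution proportional to $e^{4hsg}\,\mathbb D$. By Hoeffding's lemma, $\mathrm{KL}(\mathbb F\,\|\,\mathbb D)$ changes by at most
$$-4hs(\theta-a)+8h^2\le-8h^2.$$

This divergence is nonnegative and is initially at most $\log|\mathcal Z|$. Since $h\ge\sqrt k/n$, the number of selections is at most $\log|\mathcal Z|/(8h^2)<k$. All $N$ scores are therefore answered. Substituting $k$ in (3) gives the stated bound. ∎

### C.4 Proof of Corollary 2

One analysis makes at most $q$ passes and requests at most $q(q+1)/2+q\le2q^2$ entries. It uses at most $3pq$ rounds and $3q^2$ selections. It can use all these selections only by reaching $|E|=q$, so the limits $N$ and $k$ never cut an analysis short. Its scores lie in $[-1,1]$, and Theorem 1 applies by Remark 1.

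Work on the event of that theorem. Every requested entry is then reported with error at most $h$. Part (c) follows directly from Theorem 1(b).

For (a), we may assume that $\widehat G$ is nonsingular and $hd<1$. The identity
$$\widehat b-\beta^E=\widehat G^{-1}\big\{(\widehat c-c_E)-(\widehat G-G_{E,E})\beta^E\big\}$$
gives
$$
|\widehat b_j-\beta^{E\cdot j}|\le h\,d_j\,(1+\|\beta^E\|_1). \tag{C.1}
$$
Summing over $j$ yields $1+\|\beta^E\|_1\le(1+\|\widehat b\|_1)/(1-hd)$. Substituting this in (C.1) proves coverage.

For (b), the operator norm of $\widehat G-G_{E,E}$ is at most $qh\le\gamma/2$. Hence $d_j\le2\sqrt q/\gamma$ and $hd\le1/2$. By (C.1), $1+\|\widehat b\|_1\le\frac32(1+\|\beta^E\|_1)$. Inserting these bounds in (7) completes the proof. ∎

## D Proof of Theorem 2

Let $n'=10^4n$ and $\mathcal Z=\{0\}\cup([n']\times\{-1,1\}^k)$.

**The term $n^{-1/2}$.** Use two points of $\mathcal Z$, and submit in every round a score equal to $1$ on one and $-1$ on the other. Consider the two distributions on these points with means $\pm u$, where $u=1/(4\sqrt n)$. The Kullback–Leibler divergence between the two laws of the sample is at most $3nu^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$.

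If $h<u$, the sign of $\widehat\theta_r$ for a uniformly chosen $r$ distinguishes the two laws with both error probabilities at most $1/10$. This is impossible, so $h\ge1/(4\sqrt n)$.

**Construction for the term $\sqrt k/n$.** Put
$$\kappa=\min\{1,\ \sqrt k/(1000n)\},\qquad \tau=10\sqrt k.$$
Draw $b_1,\dots,b_{n'}$ independently and uniformly from $\{-1,1\}^k$. Let $\mathbb F$ give mass $1-\kappa$ to $0$ and mass $\kappa/n'$ to each $(j,b_j)$. The assumed guarantee holds for each choice of the $b_j$, and so also on average. Let $\mathcal S$ be the set of indices $j$ that occur in the sample. Then $|\mathcal S|\le n$ and $\mathbb E|\mathcal S|\le\kappa n$.

The analyst keeps a total $\Gamma_j$ for each $j\in[n']$, initially zero. At the start of round $r$, let $\mathcal J_r=\{j:\Gamma_j\le\tau\}$. She draws $\vartheta_r$ uniformly from $[-1,1]$, and then independent signs $\zeta_{r,j}$ with mean $\vartheta_r$. She submits
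$$
g_r(0)=0,\qquad g_r(j,x)=\zeta_{r,j}\,b_{j,r}\,x_r\,\mathbb 1\{j\in\mathcal J_r\},
$$
whose target is $\theta_r=(\kappa/n')\sum_{j\in\mathcal J_r}\zeta_{r,j}$.

Let $a_r$ be $\widehat\theta_r/\kappa$ clipped to $[-1,1]$. For each $j\in\mathcal J_r$, she adds $a_r(\zeta_{r,j}-\vartheta_r)$ to $\Gamma_j$. In particular, $\Gamma_j\le\tau+2$ at all times.

Condition on the sample, the procedure's randomness and all earlier rounds. For $j\notin\mathcal S$, the sign $b_{j,r}$ has not yet been used. The products $\zeta_{r,j}b_{j,r}$ for these $j$ are therefore uniform, and are independent of $\vartheta_r$ and of all the $\zeta_{r,j}$. After conditioning on these products as well, $a_r$ is a function of $(\zeta_{r,j})_{j\in\mathcal S\cap\mathcal J_r}$ alone.

**Indices outside the sample.** For $j\notin\mathcal S$, it follows that $\Gamma_j$ is a martingale whose increments have conditional variance at most one. By the maximal inequality, $j$ ever leaves $\mathcal J_r$ with probability at most $k/\tau^2=0.01$. Hence
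$$
\mathbb E|\theta_r/\kappa-\vartheta_r|\le(n')^{-1/2}+n/n'+0.01\le0.03 .
$$
Also,
$$\mathbb E|a_r-\theta_r/\kappa|\le h/\kappa+2\,\mathbb P[|\widehat\theta_r-\theta_r|>h].$$
Since $\mathbb E[\vartheta_r^2]=1/3$ and $|\vartheta_r|\le 1$, we obtain
$$
\frac1k\sum_{r\le k}\mathbb E[\vartheta_ra_r]\ge\frac13-0.03-0.2-\frac h\kappa\ge0.1-\frac h\kappa . \tag{D.1}
$$

**Indices in the sample.** We use the fingerprinting identity, as in Bun, Steinke and Ullman (2017). Under the conditioning above, let $\chi(\vartheta)$ be the mean of $a_r$ given $\vartheta_r=\vartheta$. It is a polynomial in $\vartheta$. Differentiating the Bernoulli likelihood gives
$$
\mathbb E\Big[a_r\sum_{j\in\mathcal S\cap\mathcal J_r}(\zeta_{r,j}-\vartheta)\ \Big|\ \vartheta_r=\vartheta\Big]=(1-\vartheta^2)\chi'(\vartheta).
$$
By integration by parts, the average of the right side over $[-1,1]$ equals the average of $2\vartheta\chi(\vartheta)$. Summing over the rounds,
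$$
2\sum_{r\le k}\mathbb E[\vartheta_ra_r]=\mathbb E\sum_{j\in\mathcal S}\Gamma_j\le\kappa n(\tau+2)\le0.012\,k . \tag{D.2}
$$

Together, (D.1) and (D.2) give $h\ge0.09\,\kappa$. Combining this with $h\ge1/(4\sqrt n)$ proves the theorem. ∎

**Scores with bounded variance.** In this construction, the scores $g_r/\sqrt\kappa$ have second moment at most one under $\mathbb F$. Estimating their means with half-width $h$ is equivalent to estimating the $\theta_r$ with half-width $h\sqrt\kappa$. A procedure meeting the guarantee of Theorem 2 for all scores of variance at most one must therefore have $h\ge0.09\sqrt\kappa$. This proves the last claim of Remark 3.
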